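# Exact deep neural collapse through the average gradient outer product

Claude

*Autonomous unpublished manuscript*

## Abstract

In Deep Neural Collapse (DNC), the late layers of a classifier send all training points of a class to one vector and arrange these vectors symmetrically. Beaglehole, Súkeník, Mondelli and Belkin found DNC in the Deep Recursive Feature Machine (Deep RFM), which alternates the average gradient outer product (AGOP) of a kernel predictor with a random feature map. They proved convergence up to an additive error, for a nearly linear kernel, in a linearized surrogate of the algorithm. We strengthen this theorem in three steps. First, in the same surrogate, within-class variability vanishes exponentially for all data and all parameter values, and we find the sharp threshold for convergence of the class means. Second, we dispense with the surrogate: with ReLU features and a nearly linear kernel, Deep RFM itself drives within-class variability to zero on every linearly independent dataset. Third, for Gaussian and other radial kernels on mixture-like data, we give a sharp stability criterion for collapse to the simplex equiangular tight frame. Here the within-class contraction factor depends only on the number of classes, and is about $0.702$ per layer for ten classes. With a positive ridge, our results need width only logarithmic in the sample size and the depth.

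## 1 Introduction

Trained classifiers represent their training data in a remarkably simple way. In the last hidden layer, the features of each class concentrate at a point (NC1), and these points form an orthogonal frame or a simplex equiangular tight frame, or ETF (NC2) [2]. This Neural Collapse (NC) builds up across layers, and within-class variability often falls by a roughly constant factor per layer [3, 4]. Most explanations treat the features as free variables, so they do not say how a learning rule produces collapse from given data.

Beaglehole et al. [1] proposed such a rule. Each layer of Deep RFM fits a kernel predictor, multiplies the data by the square root of its AGOP, and applies random features. Their experiments show that this produces DNC. Their main theorem explains the effect after both the predictor kernel and the feature map are replaced by a linear Gram matrix plus a multiple of the identity.

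That theorem has three limitations. Its bound contains an additive error, so it does not show that variability tends to zero. It needs the non-linear part of the predictor kernel to be of order $1/n$ relative to that of the feature map, where $n$ is the class size. Most seriously, its linearization describes nearly orthogonal points and ceases to hold as they collapse. A true feature map sends equal points to equal features, so its Gram matrix becomes singular, while the proof relies on a lower bound for the smallest eigenvalue.

In this paper we address all three. In the linearized recursion, we remove the additive error and replace the smallness condition by a sharp threshold (Section 4). We then prove collapse for the actual algorithm, with its normalization, its non-linear kernel and its ReLU layers (Section 5). One theorem there keeps the data assumption of [1], namely full rank with arbitrary labels. The other allows kernels far from linear and identifies the exact rate.

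## 2 Related work

**Neural collapse (NC).** The unconstrained features model [5] and its deep version [6] are the standard data-agnostic settings. Data-dependent analyses treat wide networks with weight decay [7], shallow networks [8] and kernels of shallow networks [9]. Geometric decay of variability across layers is known for deep *linear* networks. Wang et al. [10] prove it for nearly orthogonal inputs under assumptions on the trained weights. Gawade et al. [11] derive it from Bayesian kernel equations for exactly exchangeable input kernels. Our Assumption 5.3 is an approximate form of exchangeability.

**AGOP feature learning.** Recursive Feature Machines were introduced in [12] and their deep version in [13]. Zhu et al. [14] prove that the AGOP of kernel regression recovers the central subspace of multi-index models. Cheng et al. [15] analyze the whole trajectory of linear RFM through a scalar spectral recursion. Neither setting has random non-linear layers between the AGOP steps. To our knowledge, Theorem 5.3 of [1] is the only earlier convergence theorem for DNC in Deep RFM. From [1] we take the observation that the AGOP of a linear interpolant collapses the data at once, and the use of the Woodbury formula.

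**Random features.** The linearization of kernel matrices goes back to El Karoui [16], and the ReLU kernel to Cho and Saul [17]. Power series and concentration for such kernels are developed in [18]. Studying depth through the derivative of a correlation map is an idea from signal propagation in random networks [19].

## 3 Background and definitions

### 3.1 Notation

There are $N$ samples in $K\ge2$ classes of sizes $n_c\ge1$. The classes are *balanced* if every $n_c=n$. Sample $i$ has class $c(i)$, and $i\sim j$ means $c(i)=c(j)$. The label matrix $Y\in\mathbb R^{K\times N}$ has columns $y_i=e_{c(i)}$. We put
$$\Pi=I_K-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad \Sigma_{\rm ETF}=\tfrac K{K-1}\Pi .$$
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $g[A]$ for the entrywise application of a function $g$.

### 3.2 Average gradient outer product

Let $f$ have $K$ outputs, and let $J_i$ be its Jacobian at the training point $x_i$. Its AGOP is $M=\frac1N\sum_iJ_i^\top J_i$.

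### 3.3 Deep RFM

We study Algorithm 1 of [1] with bias-free ReLU features. The input $X_1$ has unit columns $x^1_i$. Given a kernel $k$ and a ridge $\gamma\ge0$, layer $l$ performs three steps.

1. Fit $f_l=\sum_j\alpha_jk(x_j^l,\cdot)$, where $\alpha=Y(k(X_l,X_l)+\gamma I)^{-1}$. For $\gamma=0$, take the minimum-norm interpolant.
2. With $M_l$ the AGOP of $f_l$, set $\tilde x_i^{l+1}=M_l^{1/2}x_i^l$ and $z_i^{l+1}=\tilde x_i^{l+1}/\|\tilde x_i^{l+1}\|$.
3. Draw a fresh standard Gaussian matrix $W_{l+1}$ with $D_{l+1}$ rows. Let $x_i^{l+1}$ be $\mathrm{ReLU}(W_{l+1}z_i^{l+1})$ scaled to unit length.

Since ReLU is homogeneous, using $z$ in place of $\tilde x$ in step 3 does not change the algorithm.

At *infinite width*, step 3 returns vectors with $\langle x_i^l,x_j^l\rangle=\varphi(\langle z^l_i,z^l_j\rangle)$, where
$$\varphi(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi},\qquad \varphi'(s)=1-\frac{\arccos s}\pi,\qquad \varphi''(s)=\frac1{\pi\sqrt{1-s^2}} .$$
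For unit $z,z'$ and a standard Gaussian vector $w$, one has $2\,\mathbb E[\mathrm{ReLU}(w^\top z)\mathrm{ReLU}(w^\top z')]=\varphi(\langle z,z'\rangle)$ [17]. Integrating the binomial series of $\varphi''$ and using $\binom{2j}j4^{-j}\ge\frac1{2j+1}$ gives
$$\varphi(s)=\frac s2+\sum_{j\ge0}\varphi_js^{2j},\qquad \varphi_j\ge\frac1{8\pi(1+j)^3}.\tag{1}$$

**Assumption 3.1** (Width). For given $\xi,\delta\in(0,1)$, the widths satisfy $D_l\ge C_0\,\xi^{-2}\log(Nl/\delta)$, where $C_0$ is the absolute constant of Lemma A.1. The value $\xi=0$ denotes infinite width.

Our non-linear kernels are scale mixtures of Gaussians,
$$k_\nu(x,x')=g\big(1-\tfrac12\|x-x'\|^2\big),\qquad g(s)=\int e^{-\beta(1-s)}\,d\nu(\beta).$$
Here $\nu$ is a probability measure on $(0,\infty)$ with finite mean $\bar\beta$. Examples are the Gaussian kernel, rational quadratic kernels, and Matérn kernels of smoothness greater than one.

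### 3.4 Deep Neural Collapse

Let $\Sigma_W^l$ and $\Sigma_B^l$ be the within-class and between-class covariances after the AGOP step, with classes weighted by their frequencies. They refer to $\tilde x^l$ in Section 4 and to $z^l$ in Section 5.

Let the $K$ columns of $Z_l$ be the vectors $z_i^l$ of the first sample of each class, and set
$$\Delta_l=\max_{i\sim j}\|z_i^l-z_j^l\|,\qquad R_l=Z_l^\top Z_l .$$
**DNC1** holds in the limit if $\operatorname{tr}\Sigma^l_W\to0$. For $z^l$ this is equivalent to $\Delta_l\to0$. **DNC2** asks that the Gram matrix of the class means become proportional to $I_K$ or $\Sigma_{\rm ETF}$. For $z^l$ that matrix is entrywise within $2\Delta_l$ of $R_l$. By Lemma A.1, our DNC1 bounds for $z^l$ also apply after the ReLU, with distances at most doubled.

## 4 Linearized Deep RFM collapses without an error floor

The asymptotic model of [1] uses the predictor kernel matrix $X^\top X+\lambda_kI$. Its feature map adds $\lambda_\Phi I$ to the Gram matrix, and a fixed scale $\kappa>0$ replaces normalization. Write $A_l=X_l^\top X_l$, $G_l=\tilde X_l^\top\tilde X_l$ and $\lambda=\lambda_k+\gamma$. The recursion is
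$$H_l=A_l(A_l+\lambda I)^{-1},\qquad G_{l+1}=\kappa^{-1}H_lY^\top YH_l,\qquad A_{l+1}=G_{l+1}+\lambda_\Phi I.\tag{2}$$

Theorem 5.3 of [1] assumes full-rank data, $\gamma=0$ and $\lambda_k\le\frac{C\lambda_\Phi(1-\epsilon)}{2(1+\lambda_\Phi^{-1})n}$. It states that
$$\|G_{l+1}-Y^\top Y\|\le(1-\epsilon)\|G_l-Y^\top Y\|+O(\lambda_k^2\lambda_\Phi^{-2}).$$

For balanced classes, substituting $G_l=Y^\top Y$ into (2) gives $G_{l+1}=(\kappa_*/\kappa)Y^\top Y$, where
$$\kappa_*=\Big(\frac{n+\lambda_\Phi}{n+\lambda_\Phi+\lambda}\Big)^2 .$$
Convergence to $Y^\top Y$ is therefore possible only for $\kappa=\kappa_*$. For that question we use $\kappa_*$ in place of the scale $1-2\lambda_k(1+\lambda_\Phi^{-1})$ of [1]. For DNC1 the scale does not matter.

**Theorem 4.1** (Exact collapse in the linearized model). *Let $\lambda,\lambda_\Phi>0$ and $q=\lambda/(\lambda+\lambda_\Phi)$. Let $A_1\succeq0$ be arbitrary.*

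*(a) For all $\kappa>0$, all class sizes and all $l\ge3$,*
$$\frac{\operatorname{tr}\Sigma_W^l}{\operatorname{tr}\Sigma_B^l}\le\frac{N}{(K-1)\min_cn_c}\cdot\frac{q^{2l-4}}{(1-q)^4},$$
*and $\operatorname{tr}\Sigma_B^l$ stays bounded away from $0$ and $\infty$.*

*In (b) and (c), the classes are balanced and $\kappa=\kappa_*$.*

*(b) For all $l\ge2$,*
$$\|G_{l+1}-Y^\top Y\|\le\frac{2\lambda}{\lambda_\Phi}\,\|G_l-Y^\top Y\| .$$

*(c) $G_l\to Y^\top Y$ exponentially fast whenever*
$$n\lambda^2<4\lambda_\Phi(n+\lambda_\Phi)(n+\lambda_\Phi+\lambda).\tag{3}$$
*If the reverse strict inequality holds, there is $A_1\succeq\lambda_\Phi I$ for which $G_l$ is constant in $l\ge2$ and is not a multiple of $Y^\top Y$.*

Part (b) is the inequality of [1] with no additive term and no dependence on $n$. Condition (3) holds as soon as $\lambda\le2\sqrt{n\lambda_\Phi}$, so the admissible non-linearity grows with the class size.

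The proof is in Appendix B.1. It follows the tangent of the angle between the range of $G_l$ and the span of the labels, as in the classical analysis of subspace iteration. This tangent obeys an exact recursion that contracts by $q$.

## 5 Deep RFM collapses without linearization

In (2), the term $\lambda_\Phi I$ separates even identical points, which no feature map can do. We now turn to the algorithm of Section 3.3.

### 5.1 Arbitrary labels and nearly linear kernels

As the counterpart of the kernel in [1], we take
$$k(x,x')=\langle x,x'\rangle+\lambda_k\,k_\nu(x,x'),\qquad\lambda_k>0.\tag{4}$$

**Assumption 5.1** (Full-rank input). The smallest eigenvalue $\lambda_0$ of $X_1^\top X_1$ is positive.

Nothing is assumed about later layers, about the class sizes, or about the relation between inputs and labels.

**Theorem 5.2** (Deep RFM collapses every full-rank dataset). *Run Deep RFM with kernel (4) under Assumption 5.1.*

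*(a) Let $\gamma=0$ and let the width be infinite. Put $\tau=C\sqrt{\lambda_k(N/\lambda_0+N^9)}$, for a suitable $C$ depending only on $\nu$. If $\tau\le1/(8N)$, then for all $l\ge2$,*
$$\Delta_{l+1}\le3\tau\,\Delta_l,\qquad \max_{i,j}\big|\langle\tilde x_i^l,\tilde x_j^l\rangle-(Y^\top Y)_{ij}\big|\le5\tau .$$

*(b) There is $c_0>0$, depending only on $K$ and $\nu$, with the following property. Let Assumption 3.1 hold with $\xi\le c_0$, and let*
$$0<\eta\le c_0,\qquad 0<\gamma\le c_0\eta^2\lambda_0N^{-1/2},\qquad \lambda_k\le c_0\eta\gamma^2N^{-5/2}.$$
*Then with probability at least $1-\delta$, for all $l\ge2$,*
$$\operatorname{tr}\Sigma_W^{l+1}\le\tfrac9{16}\operatorname{tr}\Sigma_W^l,\qquad \max_{i,j}\big|\langle z_i^l,z_j^l\rangle-(Y^\top Y)_{ij}\big|\le2\eta .$$

In both parts DNC1 is exact in the limit, and the classes are orthogonal up to an arbitrarily small tolerance. Finite width adds no floor to DNC1, because the sampling error in the difference of two features is proportional to the distance between the points.

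The proofs, in Appendix B.2, never use the smallest eigenvalue of a hidden layer. For (a), we show that the labels have a linear interpolant of polynomially bounded norm, however tightly the classes cluster. For (b), we compare ridge regression with ridge regression on the class means.

### 5.2 Radial kernels and a universal rate

We now take $k=k_\nu$, with no small parameter in the kernel. The classes are balanced and the ridge is $\gamma=n\gamma_0$, for any fixed $\gamma_0>0$.

Near collapse, the AGOP is close to a multiple of the projection onto the span of the centered class means. The kernel only determines that multiple, and normalization cancels it. The within-class rate should therefore be a property of ReLU alone. Define
$$r=-\frac1{K-1},\qquad t=\varphi(r),\qquad \rho_K=\frac{(1-r)\,\varphi'(r)}{1-t}.$$

The kernel does affect the motion of the class means. Put
$$w=1-g(t)+\gamma_0,\quad \vartheta=\frac w{w+Kg(t)},\quad p=\frac{(1-t)g'(t)}{w(1+\vartheta^2)},\quad h=\frac{(1-t)g''(t)}{g'(t)},$$
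$$\chi_1=\rho_K\,\frac{K-2p-h}{K-1},\qquad \chi_2=2\rho_K\Big(1-p-\frac hK\Big).$$
Let $\chi=|\chi_1|$ for $K\le3$, and $\chi=\max(|\chi_1|,|\chi_2|)$ for $K\ge4$.

**Assumption 5.3** (Nearly exchangeable input). For fixed $0\le b<a\le1$ and a tolerance $\eta>0$, we have $n\ge1/\eta$. For all $i\ne j$, the inner product $\langle x^1_i,x^1_j\rangle$ is within $\eta$ of $a$ if $i\sim j$, and within $\eta$ of $b$ otherwise.

For example, let $x_i^1$ be the normalization of $\theta e_{c(i)}+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,I_d/d)$, $d\ge K$ and any fixed $\theta>0$. By Bernstein's inequality, the inner product condition holds with probability at least $1-\delta$ once $d\ge C\eta^{-2}\log(N/\delta)$. Here $a=\theta^2/(1+\theta^2)$ and $b=0$. The input may thus be far from collapsed, and $d$ may be much smaller than $N$.

**Theorem 5.4** (Collapse to the simplex ETF). *Run Deep RFM with kernel $k_\nu$, balanced classes and $\gamma=n\gamma_0$.*

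*(a) Suppose $\chi<1$. Fix $\epsilon>0$ with $\Lambda:=\max(\rho_K,\chi)+\epsilon<1$. There are $\eta_0,C>0$, depending only on $K,\nu,\gamma_0,a,b,\epsilon$, with the following property. Under Assumptions 3.1 and 5.3 with $\xi,\eta\le\eta_0$, with probability at least $1-\delta$, for all $l\ge2$,*
$$\Delta_{l+1}\le(\rho_K+\epsilon)\Delta_l,\qquad \|R_l-\Sigma_{\rm ETF}\|_F\le\Lambda^l+C\xi .$$

*(b) The factor $\rho_K$ is exact. In the setting of (a) and on the same event, let $K\ge3$, $i\sim j$ and $v_l=z_i^l-z_j^l$. If $\|Z_{l_0}^\top v_{l_0}\|\ge\frac12\|v_{l_0}\|$ at some layer $l_0\ge2$, then for all $l>l_0$,*
$$(\rho_K-\epsilon)\|v_l\|\le\|v_{l+1}\|\le(\rho_K+\epsilon)\|v_l\| .$$

*(c) Suppose $\chi>1$ and the width is infinite. Then the ETF is unstable. There is $\epsilon_0>0$ such that, for every $\eta>0$, some dataset satisfies Assumption 5.3 with $(a,b)=(1,t)$ and has $\|R_l-\Sigma_{\rm ETF}\|_F\ge\epsilon_0$ at some layer.*

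At infinite width, part (a) gives both DNC1 and DNC2 exactly in the limit. The criterion $\chi<1$ is easy to check, and both sides of it occur.

**Proposition 5.5.** *The factor $\rho_K$ increases with $K$, from $\rho_2=0$ to the limit $\pi/(2\pi-2)<0.734$. For the Gaussian kernel $e^{-\beta\|x-x'\|^2/2}$ with $\beta\le1$ and $\gamma_0\le\beta/40$, we have $\chi\le\rho_K$ for every $K$. For fixed $K\ge3$ and all sufficiently large $\beta$, we have $\chi>1$.*

Numerically, $\rho_3\approx0.561$ and $\rho_{10}\approx0.702$. With ten classes, each layer therefore roughly halves the within-class variance. This is a geometric law of the kind measured in trained networks [3], with an explicit constant. The proofs are in Appendix B.3.

## 6 Conclusion

The AGOP drives within-class variability to zero exponentially fast, both in the linearized model of [1] and in Deep RFM itself. The symmetry of the class means is more delicate. It is governed by (3) in the linearized model and by $\chi$ for radial kernels.

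Several cases remain open. The Laplace kernel, used in most experiments of [1], is not differentiable on the diagonal and is not covered. Theorem 5.2 gives DNC2 only up to a tolerance, and its powers of $N$ are not optimized. Theorem 5.4 needs a positive ridge and nearly exchangeable inputs. We make no claim about networks trained by gradient descent.

## Appendix A. Random ReLU layers are accurate at every scale

Symbols introduced inside a proof are local to it. We drop the layer index where possible.

**Lemma A.1.** *There is an absolute constant $C_0$ such that, under Assumption 3.1, the following holds with probability at least $1-\delta$. At every layer $l\ge2$ where the $z_i$ are defined, the $x_i$ are defined, and the errors $\varepsilon_{im}=\langle x_i,x_m\rangle-\varphi(\langle z_i,z_m\rangle)$ satisfy*
$$|\varepsilon_{im}|\le\xi,\qquad|\varepsilon_{im}-\varepsilon_{jm}|\le\xi\|z_i-z_j\|,\qquad\|x_i-x_j\|\le2\|z_i-z_j\|\tag{5}$$
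*for all $i,j,m$. At infinite width, (5) holds with $\xi=0$ and with $1$ in place of $2$.*

*Proof.* Since $\varphi(1)=1$ and $\varphi'\le1$, we have $2-2\varphi(s)\le2-2s$. This proves the last sentence.

At finite width, condition on the earlier layers. Put $a_i=\sqrt{2/D}\,\mathrm{ReLU}(Wz_i)$ and $d_{ij}=\|z_i-z_j\|$. For a row $w$ of $W$, the variable $\mathrm{ReLU}(w^\top z_i)$ has sub-Gaussian norm $O(1)$. Its difference from $\mathrm{ReLU}(w^\top z_j)$ has sub-Gaussian norm $O(d_{ij})$.

We use two facts from [20, §2.7–2.8]. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. For $\zeta\le1$, an average of $D$ i.i.d. variables of sub-exponential norm $O(s)$ is within $\zeta s$ of its mean, except with probability $2e^{-\Omega(D\zeta^2)}$.

Hence, except with probability $6N^3e^{-\Omega(D\zeta^2)}$, the quantities
$$\langle a_i,a_m\rangle,\qquad\langle a_i-a_j,a_m\rangle,\qquad\|a_i-a_j\|^2$$
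are within $\zeta$, $\zeta d_{ij}$ and $\zeta d_{ij}^2$ of their means, for all $i,j,m$. The last mean is at most $d_{ij}^2$.

The difference $\|a_i\|^2-\|a_j\|^2=\langle a_i-a_j,a_i\rangle+\langle a_i-a_j,a_j\rangle$ has mean zero, so it is at most $2\zeta d_{ij}$ in absolute value. For small $\zeta$ it follows that $\|a_i\|^{-1}=1+O(\zeta)$ and $\|a_i\|^{-1}-\|a_j\|^{-1}=O(\zeta d_{ij})$. Therefore
$$x_m=a_m+O(\zeta),\qquad x_i-x_j=a_i-a_j+O(\zeta d_{ij}).$$
Taking $\zeta$ to be a small absolute multiple of $\xi$ gives (5). For large $C_0$, layer $l$ fails with probability at most $\delta/l^2$. Now sum over $l\ge2$. ∎

We work on this event from now on. By (5) and the mean value theorem,
$$\big|\langle x_i-x_j,x_m\rangle-\varphi'(s)\langle z_i-z_j,z_m\rangle\big|\le\xi\|z_i-z_j\|\tag{6}$$
for some $s$ between $\langle z_i,z_m\rangle$ and $\langle z_j,z_m\rangle$. Since $z_i-z_j$ is orthogonal to $z_i+z_j$,
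$$|\langle z_i-z_j,z_m\rangle|\le\Delta\,\|z_i-z_j\|\qquad\text{if }i\sim j\sim m.\tag{7}$$
Finally, for nonzero vectors $u,v$ with normalizations $\hat u,\hat v$, we have $\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\|\hat u-\hat v\|^2$. Thus
$$\|\hat u-\hat v\|\le\|u-v\|/\sqrt{\|u\|\|v\|}.\tag{8}$$

## Appendix B. Proofs of the theorems

### B.1 Asymptotic results

*Proof of Theorem 4.1.* Let $s=\lambda+\lambda_\Phi$. Write $Y^\top=UD$ with $U^\top U=I_K$ and $D=\operatorname{diag}(\sqrt{n_c})$. For $l\ge2$,
$$H_l=I-\lambda(G_l+sI)^{-1}=(1-q)I+q\,G_l(G_l+sI)^{-1},$$
so $(1-q)I\preceq H_l\preceq I$.

**(a)** For $l\ge2$ define
$$P_l=U^\top H_lU,\qquad T_l=(I-UU^\top)H_lUP_l^{-1},\qquad C_l=\kappa^{-1/2}P_lD .$$
Then $(1-q)I\preceq P_l\preceq I$ and $U^\top T_l=0$. Since $\|H_2-I\|\le q$, we have $\|T_2\|\le q/(1-q)$.

From $H_lU=(U+T_l)P_l$ we get $G_{l+1}=VV^\top$ with $V=(U+T_l)C_l$. The identity $VV^\top(VV^\top+sI)^{-1}=V(V^\top V+sI)^{-1}V^\top$ gives
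$$H_{l+1}=(1-q)I+q(U+T_l)B_l(U+T_l)^\top,\qquad B_l=\big(I+T_l^\top T_l+s(C_lC_l^\top)^{-1}\big)^{-1}.$$
Consequently
$$P_{l+1}=(1-q)I+qB_l,\qquad T_{l+1}=T_l\cdot qB_l\big((1-q)I+qB_l\big)^{-1}.\tag{9}$$
We have $0\prec B_l\preceq I$, and $qx/(1-q+qx)\le q$ on $[0,1]$. Hence $\|T_l\|\le q^{l-1}/(1-q)$, and
$$N\operatorname{tr}\Sigma_W^{l+1}=\operatorname{tr}\big((I-UU^\top)G_{l+1}\big)=\|T_lC_l\|_F^2\le\frac N\kappa\cdot\frac{q^{2l-2}}{(1-q)^2}.$$

The matrix $UU^\top-\mathbf 1\mathbf 1^\top/N$ projects onto a $(K-1)$-dimensional subspace of the range of $U$. Also $U^\top G_{l+1}U=C_lC_l^\top$. Therefore
$$\frac N\kappa\ \ge\ N\operatorname{tr}\Sigma_B^{l+1}=\operatorname{tr}\big((UU^\top-\tfrac1N\mathbf 1\mathbf 1^\top)G_{l+1}\big)\ \ge\ \frac{(K-1)(1-q)^2\min_cn_c}\kappa .$$
Dividing proves (a).

**(b)** Let $p=(n+\lambda_\Phi)/(n+s)$, so that $\kappa=p^2$. Put $G_*=Y^\top Y=nUU^\top$ and $H_*=I-\lambda(G_*+sI)^{-1}$. Then $H_*U=pU$, and the resolvent identity gives
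$$H_lU-pU=\frac\lambda{n+s}(G_l+sI)^{-1}(G_l-G_*)U .$$
Since $G_{l+1}-G_*=np^{-2}\big((H_lU)(H_lU)^\top-(pU)(pU)^\top\big)$, we obtain
$$\|G_{l+1}-G_*\|\le\frac{n(1+p)}{p^2}\cdot\frac q{n+s}\,\|G_l-G_*\| .$$
Now $n/(n+s)\le p$ and $1-q\le p\le1$. The factor is therefore at most $2q/(1-q)=2\lambda/\lambda_\Phi$.

**(c)** Let $\sigma=sp^2/n$ and $F(x)=1-q+qx^2/(x^2+\sigma)$, which is increasing for $x\ge0$. Here $s(C_lC_l^\top)^{-1}=\sigma P_l^{-2}$, so (9) and the resolvent identity give $\|P_{l+1}-F(P_l)\|\le\|T_l\|^2$. Fix $j$ and let $x_l$ be the $j$-th largest eigenvalue of $P_l$. By Weyl's inequality,
$$x_{l+1}=F(x_l)+O(q^{2l}).$$

Direct expansion shows that
$$(x^2+\sigma)(x-F(x))=(x-p)\,Q(x),\qquad Q(x)=x^2-(1-p)x+\lambda_\Phi p/n .$$
The discriminant of $Q$ has the sign of $n\lambda^2-4\lambda_\Phi(n+\lambda_\Phi)(n+s)$.

Suppose (3) holds. Then $Q>0$, so $x-F(x)$ has the sign of $x-p$, and $0<F'(p)<1$. The number $\bar x=\limsup x_l$ satisfies $\bar x\le F(\bar x)$, so $\bar x\le p$. Likewise $\liminf x_l\ge p$. Thus $x_l\to p$.

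For some $\theta<1$ and all large $l$, we then have $|x_{l+1}-p|\le\theta|x_l-p|+O(q^{2l})$. So $P_l\to pI$ exponentially fast. It follows that $G_{l+1}=np^{-2}(U+T_l)P_l^2(U+T_l)^\top$ converges exponentially to $G_*$.

Suppose instead that the discriminant is positive. Then $Q$ has two distinct positive roots, and both are fixed by $F$. Let $P$ be a diagonal matrix whose entries take exactly these two values. Put $A_1=np^{-2}UP^2U^\top+\lambda_\Phi I$. Then $H_1U=UF(P)=UP$. By induction, $G_l=np^{-2}UP^2U^\top$ for all $l\ge2$. ∎

### B.2 Non-asymptotic results: nearly linear kernels

Stack the Jacobians into $\mathcal J=N^{-1/2}(J_1;\dots;J_N)$. Since $\mathcal J^\top\mathcal J=M$, the vectors $\mathcal Jx_i$ and $M^{1/2}x_i$ have the same Gram matrix. Our claims and the bounds (5)–(7) involve only Gram matrices, so we identify the two families.

Let $\mathcal O=N^{-1/2}(I_K;\dots;I_K)$. Its columns $o_1,\dots,o_K$ are orthonormal. For every linear map $L$,
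$$\|\mathcal J-\mathcal OL\|\le\max_m\|J_m-L\|.\tag{10}$$

**Lemma B.1** (Interpolation on tight clusters). *Suppose unit vectors $z_i$ satisfy $\|z_i-o_{c(i)}\|\le1/(2N)$, and $\langle x_i,x_j\rangle=\varphi(\langle z_i,z_j\rangle)$. Then some linear map $L_*$ satisfies $L_*X=Y$ and $\|L_*\|_F^2\le CN^9$, with $C$ absolute.*

*Proof.* Fix a class $c$. Let $s=1/(4N^2)\le1/(8N)$ and $u_i=\langle z_i,o_c\rangle^2$. Then $u_i\in[1-s,1]$ if $c(i)=c$, and $u_i\in[0,s]$ otherwise. For complex $u$ define
$$B(u)=\prod_{c(i)=c}\frac{u_i-u}{1+3s-u},\qquad Q(u)=\prod_{c(i)\ne c}(u-u_i).$$
In each factor of $B$, the midpoint of the zero and the pole is at least $1+s$. So $|B|\le1$ on the disc $|u|\le1+s$.

Let $\Gamma$ be the circle $|\zeta|=1-1/(2N)$. The zeros of $B$ lie outside $\Gamma$, at distance at least $1/(4N)$ from it. Each is within $4s=N^{-2}$ of the pole. Hence $|1/B|\le(1+4/N)^N\le e^4$ on $\Gamma$.

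Following Hermite's interpolation formula, define the polynomial
$$H(u)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{Q(\zeta)-Q(u)}{Q(\zeta)(\zeta-u)}\,\frac{d\zeta}{B(\zeta)} .$$
By Cauchy's formula, $H=1/B$ at the zeros of $Q$. For $|u|=1+s$ and $\zeta\in\Gamma$, we have $|\zeta-u|\ge1/(2N)$ and
$$\Big|\frac{Q(u)}{Q(\zeta)}\Big|\le\Big(\frac{1+1/(4N)}{1-5/(8N)}\Big)^N\le C .$$
So $|H(u)|\le CN$ when $|u|=1+s$.

Put $\psi=1-BH=\sum_jb_ju^j$. Its coefficients are real by conjugation symmetry, and $\psi(u_i)=Y_{ci}$ for every $i$. Parseval's identity on $|u|=1+s$ gives $\sum_jb_j^2(1+s)^{2j}\le CN^2$.

By (1), up to an isometry of their span, $x_i=\big(z_i/\sqrt2,\,(\sqrt{\varphi_j}\,z_i^{\otimes2j})_{j\ge0}\big)$. The vector $\big(0,\,(b_j\varphi_j^{-1/2}o_c^{\otimes2j})_{j\ge0}\big)$ has inner product $\psi(u_i)$ with $x_i$. Its squared norm is
$$\sum_j\frac{b_j^2}{\varphi_j}\le CN^2\sup_j\frac{(1+j)^3}{(1+s)^{2j}}\le CN^2s^{-3}\le CN^8 .$$
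Take its projection onto the span of the $x_i$ as row $c$ of $L_*$, and use $K\le N$. ∎

*Proof of Theorem 5.2(a).* Consider a layer that has a linear interpolant $L_*$ with
$$\lambda_k(1+\bar\beta)\|L_*\|_F^2\le\tau^2.\tag{11}$$
The first layer has one when the constant in $\tau$ is large enough, because $\|YX_1^+\|_F^2\le N/\lambda_0$.

Write the predictor as $f(x)=Lx+f_\nu(x)$, with $L=\alpha X^\top$ and $f_\nu=\lambda_k\sum_j\alpha_jk_\nu(x_j,\cdot)$. The RKHS of a sum of kernels contains the RKHS of each summand, with no larger norm [21]. Minimality of $f$ therefore gives
$$\|L\|_F^2+\lambda_k^{-1}\|f_\nu\|_{k_\nu}^2=\|f\|_k^2\le\|L_*\|_F^2 .$$
We have $k_\nu(x,x)=1$ and $2-2k_\nu(x,x')\le\bar\beta\|x-x'\|^2$. By the reproducing property and (11), $f_\nu$ is bounded by $\tau$ and is $\tau$-Lipschitz on the whole space. In particular $\|J_m-L\|\le\tau$.

Since $Lx_i=y_i-f_\nu(x_i)$, inequality (10) yields
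$$\|\mathcal Jx_i-o_{c(i)}\|\le2\tau,\qquad\|\mathcal J(x_i-x_j)\|\le2\tau\|x_i-x_j\|\quad(i\sim j).$$
The first bound gives the Gram estimate, as $4\tau+4\tau^2\le5\tau$. By (8) it also gives $\|z_i^{l+1}-o_{c(i)}\|\le4\tau\le1/(2N)$. Lemma B.1 then supplies (11) at the next layer, so (11) holds at every layer.

For $l\ge2$ we have $\|x_i^l-x_j^l\|\le\|z_i^l-z_j^l\|$. The second bound and (8) now give $\Delta_{l+1}\le\frac{2\tau}{1-2\tau}\Delta_l\le3\tau\Delta_l$. ∎

*Proof of Theorem 5.2(b).* Here $o(1)$ denotes a quantity that tends to zero with $c_0$, at a rate depending only on $K$ and $\nu$.

**Step 1: reduction to linear ridge regression.** At any layer, let $\alpha^0=Y(X^\top X+\gamma I)^{-1}$ and $L=\alpha^0X^\top$. The resolvent identity gives $\|\alpha-\alpha^0\|_F\le\lambda_kN^{3/2}/\gamma^2$. Also $\|X\|\le\sqrt N$, $\sum_j\|\alpha_j\|\le N/\gamma$, and $\|\nabla_xk_\nu\|\le2\bar\beta$ at unit vectors. Hence $\|J_m-L\|\le C\lambda_kN^2/\gamma^2$, and by (10),
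$$\|\mathcal J-\mathcal OL\|=o(1)\,\eta/\sqrt N.\tag{12}$$

We prove by induction that for all $l\ge2$,
$$\sum_i\|z_i^l-o_{c(i)}\|^2\le\eta^2.\tag{13}$$
This implies the stated Gram estimate. At the first layer, $\|LX-Y\|_F\le\gamma\sqrt N/\lambda_0=o(1)\eta$. Together with (12) and (8), this gives (13) for $l=2$. Now assume (13) at layer $l$.

**Step 2: differences seen from the class means.** Let $\bar X$ have as columns the class means $\bar x_c$ of the $x_i$. By (5) and (13),
$$\bar X^\top\bar X=(1-\tfrac1\pi)I+\tfrac1\pi\mathbf 1\mathbf 1^\top+o(1).$$
Let $i\sim j$ and $v=z_i-z_j$. For every $m$ we claim that
$$\langle x_i-x_j,x_m\rangle=\tfrac12\langle v,o_{c(m)}\rangle+o(1)\|v\| .$$
If $m\not\sim i$, this follows from (6) and $\varphi'(0)=\frac12$. If $m\sim i$, both sides are $o(1)\|v\|$ by (6) and (7). Averaging over $m$ in each class gives
$$\|\bar X^\top(x_i-x_j)\|\le(\tfrac12+o(1))\|v\|.\tag{14}$$

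**Step 3: comparison of two ridge problems.** For a family $A=(a_i)$ of $N$ vectors, put
$$V(A)^2=\sum_i\|a_i-\bar a_{c(i)}\|^2=\sum_c\frac1{2n_c}\sum_{c(i)=c(j)=c}\|a_i-a_j\|^2 .$$
Let $V_l=V((z_i^l)_i)$. Then $V_l^2=N\operatorname{tr}\Sigma_W^l$, $V_l\le\eta$ and $V(X)\le2V_l$.

The map $L$ minimizes, over $L'$,
$$\|L'X-Y\|_F^2+\gamma\|L'\|_F^2=V(L'X)^2+Q(L'),\qquad Q(L')=\sum_cn_c\|L'\bar x_c-e_c\|^2+\gamma\|L'\|_F^2 .$$
The minimizer of $Q$ alone is $L_1=(\bar X^\top\bar X+\gamma\operatorname{diag}(1/n_c))^{-1}\bar X^\top$. It satisfies $Q(L_1)\le Q(\bar X^+)\le2K\gamma$. By (14),
$$V(L_1X)\le\Big(\frac{1/2}{1-1/\pi}+o(1)\Big)V_l\le0.735\,V_l .$$
Since $L$ minimizes the sum and $L_1$ minimizes $Q$,
$$V(LX)\le V(L_1X),\qquad\|LX-Y\|_F\le V(L_1X)+\sqrt{2K\gamma}.$$

By (12) and $\gamma\le c_0\eta^2$, for small $c_0$ we get $V(\mathcal JX)\le0.74\,V_l$ and $\|\mathcal JX-\mathcal OY\|_F\le0.74\,\eta$. All the vectors $\mathcal Jx_i$ and $o_c$ have norm at least $1-\eta\ge0.99$. By (8), normalization increases their distances by a factor of at most $1/0.99$. This gives $V_{l+1}\le\frac34V_l$, and (13) at layer $l+1$. ∎

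### B.3 Non-asymptotic results: radial kernels

In this subsection, constants and rates of convergence depend only on $K,\nu,\gamma_0,a,b$. They do not depend on $n$ or on any dimension.

First consider a collapsed dataset. It consists of $n$ copies of each of $K$ unit vectors, the columns of $X_0$, with Gram matrix $T$. Its kernel matrix is $Y^\top g[T]Y$, so
$$\alpha=\tfrac1n(g[T]+\gamma_0I)^{-1}Y.\tag{15}$$
At unit vectors, $\nabla_xk_\nu(x,x')=g'(\langle x,x'\rangle)(x'-x)$. The Jacobian at class $c$ is therefore $S_cX_0^\top$, where
$$S_c=S_c(T)=(g[T]+\gamma_0I)^{-1}\operatorname{diag}(g'[Te_c])\,L_c,\qquad L_c=I-\mathbf 1e_c^\top .$$
The AGOP is $X_0\Omega(T)X_0^\top$, with $\Omega(T)=\frac1K\sum_cS_c^\top S_c$.

Let $\Psi(T)$ be $T\Omega(T)T$ rescaled symmetrically to have unit diagonal. This is the matrix $R$ of the next layer. Put $T_*=\varphi[\Sigma_{\rm ETF}]=(1-t)I+t\mathbf 1\mathbf 1^\top$.

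**Lemma B.2** (Dynamics of collapsed data).

*(i) If $T=(a-b)I+b\mathbf 1\mathbf 1^\top$ with $0\le b<a\le1$, the formulas above give $\Omega(T)=\omega\Pi$ for some $\omega>0$. In particular $\Psi(T_*)=\Sigma_{\rm ETF}$.*

*(ii) On symmetric matrices with unit diagonal, $\Psi$ is smooth near $T_*$. The map $\varphi'(r)\,D\Psi(T_*)$ is self-adjoint for the Frobenius inner product on symmetric matrices with zero diagonal, and has norm $\chi$.*

*Proof.* Let $v_c=\Pi e_c$. Then $L_c=\Pi-\mathbf 1v_c^\top$, $\sum_cv_c=0$ and $\sum_cv_cv_c^\top=\Pi$. So for every matrix $A$,
$$\frac1K\sum_cL_c^\top AL_c=\Pi A\Pi+\frac{\mathbf 1^\top A\mathbf 1}K\,\Pi.\tag{16}$$

(i) Row $c$ of $L_c$ vanishes, so $S_c=g'(b)(g[T]+\gamma_0I)^{-1}L_c$. The inverse is a combination of $\Pi$ and $I-\Pi$ with positive coefficients. Now apply (16).

(ii) Smoothness holds because $g$ is smooth on $(-\infty,1)$ and $t<1$. At $T_*$ we have $(g[T_*]+\gamma_0I)^{-1}=B/w$, where $B=\Pi+\vartheta(I-\Pi)$.

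Let $T=T_*+(1-t)E$, with $E$ symmetric and of zero diagonal. To first order in $E$,
$$\frac w{g'(t)}S_c=BL_c-(1+\vartheta^2)p\,BEBL_c+h\,B\operatorname{diag}(Ee_c)L_c .$$
By (16),
$$\frac1K\sum_cL_c^\top B^2L_c=(1+\vartheta^2)\Pi,\qquad\frac1K\sum_cL_c^\top B^2EBL_c=\Pi E\Pi+\vartheta^3\frac{\mathbf 1^\top E\mathbf 1}K\Pi .$$
Using $L_c^\top B^2=\Pi-\vartheta^2v_c\mathbf 1^\top$ and expanding the four products gives
$$\frac1K\sum_cL_c^\top B^2\operatorname{diag}(Ee_c)L_c=\frac{1+\vartheta^2}K\,\Pi\big(\operatorname{diag}(E\mathbf 1)-E\big)\Pi .$$
The two factors $\Pi$ can be dropped, since the symmetric matrix between them annihilates $\mathbf 1$.

Also $T_*\Pi=(1-t)\Pi$. Hence, to first order, $T\Omega(T)T$ is a positive multiple of $\Pi+\mathcal D(E)$, where
$$\mathcal D(E)=\Pi E+E\Pi-2p\,\Pi E\Pi+\frac{2h}K\big(\operatorname{diag}(E\mathbf 1)-E\big).$$

Write $\equiv$ for equality modulo matrices $A\Pi+\Pi A$ with $A$ diagonal. Rescaling to unit diagonal gives $\Psi(T)=(1-r)(\Pi+E')$ to first order, where $E'$ is the unique matrix with zero diagonal and $E'\equiv\mathcal D(E)$. Thus $\varphi'(r)D\Psi(T_*)$ is $\rho_K$ times the map $E\mapsto E'$.

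The space of matrices $E$ is the orthogonal sum of the following three subspaces. Indeed, the first two together consist of the matrices with off-diagonal entries $u_c+u_{c'}$ for $u\in\mathbb R^K$, and the third is their orthogonal complement.

- *Multiples of $\mathbf 1\mathbf 1^\top-I$.* Here $E'=0$, by (i).
- *Matrices $E=S-2U$, where $S=u\mathbf 1^\top+\mathbf 1u^\top$, $U=\operatorname{diag}(u)$ and $u\perp\mathbf 1$.* This space is nonzero exactly when $K\ge3$. From $U\Pi+\Pi U=2U-S/K$ we get $U\equiv S/(2K)$, so $E\equiv\frac{K-1}KS$. Moreover
$$\Pi E+E\Pi\equiv S,\qquad\Pi E\Pi=-2(U-S/K)\equiv S/K,\qquad\operatorname{diag}(E\mathbf 1)-E=KU-S\equiv-S/2 .$$
Hence $E'=\frac{K-2p-h}{K-1}E$.
- *Matrices with $E\mathbf 1=0$.* This space is nonzero exactly when $K\ge4$. Here $E'=\mathcal D(E)=2(1-p-h/K)E$.

The eigenvalues are therefore $0$, $\chi_1$ and $\chi_2$ on these subspaces. For $K=2$ we have $\rho_K=\chi=0$. ∎

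We need one perturbation bound. Let $\mathsf K,\mathsf K^0\succeq0$, and let $\alpha,\alpha^0$ be the corresponding ridge coefficients. The resolvent identity and Cauchy–Schwarz give
$$\sum_j\|\alpha_j\|\le\frac N\gamma=O(1),\qquad\sum_j\|\alpha_j-\alpha_j^0\|\le\frac{N\|\mathsf K-\mathsf K^0\|}{\gamma^2}=O\Big(\frac{\|\mathsf K-\mathsf K^0\|}N\Big).\tag{17}$$
Write $\mathcal E_l=\|R_l-\Sigma_{\rm ETF}\|_F$.

**Lemma B.3** (First layer). *Under Assumption 5.3, $\Delta_2+\mathcal E_2\to0$ as $\eta\to0$.*

*Proof.* Let $A=X_1^\top X_1$, $T=(a-b)I+b\mathbf 1\mathbf 1^\top$ and $A^0=Y^\top TY$. Then $g[A^0]\succeq0$ and
$$\|g[A]-g[A^0]\|\le\bar\beta\eta N+1=O(\eta N).$$
By (17), $\sum_j\|\alpha_j-\alpha_j^0\|=O(\eta)$. Here $\alpha^0$ is given by (15), so each of its columns has norm $O(1/n)=O(\eta)$.

The vectors
$$J_mx_i=\sum_j\alpha_j\,g'(A_{mj})(A_{ji}-A_{mi})$$
are uniformly bounded. Let $m\ne i$. Replacing $\alpha$ by $\alpha^0$ changes the sum by $O(\eta)$. Then replace $A$ by $A^0$. The two terms $j\in\{m,i\}$ change by $O(\eta)$. The others change by $o(1)$ in total, because $g'$ is uniformly continuous on $[-1,1]$. Thus
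$$J_mx_i=S_{c(m)}(T)\,Te_{c(i)}+o(1).$$

In $x_i^\top Mx_j=\frac1N\sum_m\langle J_mx_i,J_mx_j\rangle$, the terms $m\in\{i,j\}$ contribute $O(\eta)$. By Lemma B.2(i), uniformly in $i$ and $j$,
$$x_i^\top Mx_j=\omega(a-b)^2\,\Pi_{c(i)c(j)}+o(1).$$
Normalizing proves the claim. ∎

**Lemma B.4** (One layer near the ETF). *Consider a layer satisfying (5), and mark quantities of the next layer by a superscript $+$. For $i\sim j$, put $v=z_i-z_j$ and $u=Z^\top v$. Let $\varsigma=\sqrt{1-1/K}$. As $\Delta+\mathcal E+\xi\to0$, the vectors $z_m^+$ are defined, and*
$$\mathcal E^+\le(\chi+o(1))\,\mathcal E+O(\Delta+\xi),\tag{18}$$
$$u^+=\rho_Ku+o(1)\|v\|,\qquad\|v^+\|=\rho_K\,\varsigma\|u\|+o(1)\|v\|.\tag{19}$$

*Proof.* Let the columns of $X_0$ be the vectors $x_i$ of the first sample of each class, and let $T=X_0^\top X_0$. Compare the data with the collapsed dataset built from $X_0$. By (5), each point moves by at most $2\Delta$.

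As a function of $x-x'$, the kernel $k_\nu$ has Hessian of norm at most $\bar\beta$, and its gradient vanishes at $0$. So the kernel and its gradient are bounded and Lipschitz on pairs of unit vectors. The two kernel matrices thus differ by $O(N\Delta)$ in norm. By (17), the Jacobians are $O(1)$ and differ by $O(\Delta)$. Hence
$$M=X_0\Omega(T)X_0^\top+O(\Delta),\qquad T=\varphi[R]+O(\xi).\tag{20}$$

It follows that $R^+=\Psi(\varphi[R])+O(\Delta+\xi)$. Since $\varphi$ is $C^1$ on $[-1,1]$,
$$\varphi[R]-T_*=\varphi'(r)(R-\Sigma_{\rm ETF})+o(1)\mathcal E .$$
Lemma B.2(ii) now gives (18).

For (19), note that $u_{c(i)}=o(1)\|v\|$ by (7). Also $\mathbf 1^\top u=o(1)\|v\|$, since $\|Z\mathbf 1\|^2=\mathbf 1^\top R\mathbf 1=o(1)$. For classes other than $c(i)$, the point $s$ in (6) is $r+o(1)$. Therefore
$$\Pi X_0^\top(x_i-x_j)=\varphi'(r)u+o(1)\|v\|,\qquad\Pi X_0^\top x_m=(1-t)\Pi e_{c(m)}+o(1).$$

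By (20) and Lemma B.2(i), $M=\omega X_0\Pi X_0^\top+o(1)$. Put $\tilde x_m=M^{1/2}x_m$ and $\ell=\sqrt\omega\,(1-t)\varsigma$. Using $\|x_i-x_j\|\le2\|v\|$, we obtain for every $m$
$$\begin{aligned}\|\tilde x_m\|&=\ell+o(1),\\ \langle\tilde x_i-\tilde x_j,\tilde x_m\rangle&=\omega(1-t)\varphi'(r)\,u_{c(m)}+o(1)\|v\|,\\ \|\tilde x_i-\tilde x_j\|&=\sqrt\omega\,\varphi'(r)\|u\|+o(1)\|v\| .\end{aligned}$$

Adding the second line for $m=i$ and $m=j$ shows that $\|\tilde x_i\|^2-\|\tilde x_j\|^2=o(1)\|v\|$. Hence
$$v^+=(\tilde x_i-\tilde x_j)/\ell+o(1)\|v\| .$$
Substituting this and using $\rho_K=\varphi'(r)/((1-t)\varsigma^2)$ gives (19). ∎

*Proof of Theorem 5.4.* **(a)** We have $\|Z\|^2=\|R\|=\varsigma^{-2}+o(1)$. So (19) implies $\|v^+\|\le(\rho_K+o(1))\|v\|$ for every pair $i\sim j$. Choose $\theta\in(0,1]$ and $C_1\ge1$ so that, whenever $\Delta,\mathcal E,\xi\le\theta$,
$$\|v^+\|\le(\rho_K+\epsilon/2)\|v\|,\qquad\mathcal E^+\le(\chi+\epsilon/2)\mathcal E+C_1(\Delta+\xi).$$
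Put $U_l=\mathcal E_l+(2C_1/\epsilon)\Delta_l$. If $U_l\le\theta$ and $\xi\le\theta$, these bounds give
$$U_{l+1}\le\Lambda U_l+C_1\xi .$$

By Lemma B.3, we may choose $\eta_0$ so that $U_2\le\theta\Lambda^2$ and $C_1\eta_0\le(1-\Lambda)\theta$. By induction, $U_l\le\theta$ for all $l\ge2$, and $U_l\le\Lambda^l+C_1\xi/(1-\Lambda)$. This proves (a).

**(b)** The upper bound was just shown. Since $K\ge3$, we have $\rho_K>0$. Suppose $\|u\|\ge\frac12\|v\|$ at some layer. By (19), $\|v^+\|$ is then comparable to $\|v\|$, and
$$\varsigma\|u^+\|=(1+o(1))\|v^+\| .$$
For small $\theta$, the condition $\|u\|\ge\frac12\|v\|$ therefore passes to the next layer. So $\varsigma\|u\|=(1+o(1))\|v\|$ at every layer $l>l_0$. At those layers (19) gives $\|v^+\|=(\rho_K+o(1))\|v\|$. Taking $\theta$ smaller in (a) if necessary proves the claim.

Pairs with $v\neq0$ that meet the hypothesis do occur. Take $n$ copies of each ETF vertex, and move one point, not the first of its class, slightly within the span of the ETF. Use the infinite-width ReLU image of this configuration as input. The argument above then applies from the first layer.

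**(c)** Here $K\ge3$, since $\chi=0$ for $K=2$. On collapsed data at infinite width, the Gram matrix of the classes evolves by $T\mapsto\varphi[\Psi(T)]$, whatever $n$ is. By Lemma B.2, this map is smooth near its fixed point $T_*$, and its derivative there has an eigenvalue of modulus $\chi>1$.

We use the principle of linearized instability: a fixed point of a smooth map is Lyapunov unstable if the derivative has an eigenvalue outside the closed unit disc. So there is $\epsilon_0>0$ such that orbits starting arbitrarily close to $T_*$ reach $\|T_l-T_*\|_F\ge\epsilon_0$.

Since $T_*\succ0$, each such starting point is the Gram matrix of $K$ unit vectors. Taking $n\ge1/\eta$ copies of each gives a dataset satisfying Assumption 5.3. Finally, $\varphi$ is $1$-Lipschitz, so $\mathcal E_l\ge\|T_l-T_*\|_F$. ∎

*Proof of Proposition 5.5.* On $(-1,0]$, the logarithmic derivative of $(1-s)\varphi'(s)/(1-\varphi(s))$ is
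$$\frac{\varphi''}{\varphi'}+\frac{\varphi'}{1-\varphi}-\frac1{1-s}\ \ge\ 2\sqrt{\frac{\varphi''}{1-\varphi}}-1\ \ge\ \frac2{\sqrt\pi}-1>0 .$$
The function equals $0$ at $s=-1$ and $\pi/(2\pi-2)$ at $s=0$. This proves the first claim.

For $K=2$ we have $\chi=0$, so let $K\ge3$. Then $t\in[\varphi(-\frac12),\frac1\pi]\subset[0.1,0.32]$. For the Gaussian kernel,
$$h=\beta(1-t),\qquad we^h=e^h-1+\gamma_0e^h,\qquad\vartheta=\frac{we^h}{we^h+K},\qquad\frac1p=(1+\vartheta^2)\frac{we^h}h\ge1 .$$

Suppose $\beta\le1$ and $\gamma_0\le\beta/40$. Then $0.68\beta\le h\le0.9$, so
$$\frac{we^h}h\le\frac{e^{0.9}-1}{0.9}+\frac{e^{0.9}}{27.2}<1.72 .$$
Hence $we^h<1.55$, $\vartheta<0.35$ and $\frac12<p\le1$. It follows that $0\le K-2p-h\le K-1$ and $|1-p-h/K|\le\frac12$. Thus $\chi\le\rho_K$.

As $\beta\to\infty$, we have $h\to\infty$ while $0<p\le1$. So $|\chi_1|\to\infty$. ∎
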